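# Emergent Communication Without Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can a language emerge when the receiver is an ordinary learning algorithm that knows no protocol? In online signaling games with adversarial states, the known communication regret for receivers with only a tracking-regret guarantee is $\tilde O(T^{2/3})$, and reaching $\tilde O(T^{1/2})$ has required explicit synchronization. We determine the optimal regret, up to game-dependent constants, for every finite common-interest signaling game and every concave tracking guarantee $g(k)\gtrsim\sqrt{kT\log T}$ against $k$ segments. There are only three possibilities: zero, $\Theta(\min\{g(1),T\})$, and $\Theta(\sum_j2^{-j}\min\{g(4^j),T\})$. A geometric condition on the game decides which occurs. In particular, a receiver that tracks near-optimally for all $k$ can be led to regret $\tilde O(T^{1/2})$ in every game, by a sender who never observes it. In the Lewis game, an efficient sender attains this rate even with unmodified Exp3.S. The proof uses a new experts algorithm whose number of switches $k$ satisfies $\mathbb E[\text{regret}+\sqrt{kT}]=\tilde O(\sqrt T)$.

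## 1 Introduction

A language must change when the things worth saying change, and each change risks confusing the listener. Ananthakrishnan et al. [n.d.] formalized this tension in an online Lewis signaling game. They showed that a sender who rarely switches encoders and a receiver with low tracking regret together achieve communication regret $\tilde O(T^{2/3})$. To reach $\tilde O(T^{1/2})$, they equipped the agents with a synchronization protocol. But the emergence of such conventions is what one hopes to explain. Their paper asks for lower bounds and for more natural schemes, which leads to the following question:

> *If all we know about the receiver is its regret guarantee, how well can the two agents communicate, and how does the answer depend on the task?*

We answer this question for all finite games. Write $g(k)$ for the receiver's tracking regret against $k$ segments.

Our first result shows that synchronization is unnecessary. Earlier analyses bound the sender's regret and its number of switches separately, and these two quantities trade off. We instead construct a sender that switches often only on sequences where it *outperforms* the best fixed language by enough to pay for the switches. When $g(k)=\tilde O(\sqrt{kT})$, this gives regret $\tilde O(\sqrt T)$ in every game.

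Our second result concerns simpler receivers with a single learning rate, such as Exp3.S. In the Lewis game, the sender can let two competing states share a message. The receiver's choice between the two meanings then earns the surplus that pays for relearning. This reduces the regret from $\tilde O(T^{2/3}N^{1/3}M)$ to $\tilde O(T^{1/2}N^{1/2}M)$, for $N$ states and $M$ messages.

Our third result identifies exactly the games in which such ambiguity is available, which we call *bridged*, and proves matching lower bounds.

| Receiver's guarantee $g(k)$ | Bridged games (including Lewis) | Unbridged games |
|---|---|---|
| General | $\Theta(\min\{g(1),T\})$ | $\Theta\big(\sum_{j\ge0}2^{-j}\min\{g(4^j),T\}\big)$ |
| $\tilde\Theta(\sqrt{kT})$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{1/2})$ |
| $\tilde\Theta(k/\eta+\eta T)$, best $\eta$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{2/3})$ |
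| $\tilde\Theta(k\sqrt T)$ | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{3/4})$ |

Table 1: Optimal communication regret in nontrivial games (Theorem 6.2).

## 2 Model and Preliminaries

A game consists of finite sets of states $\Omega$, messages $\mathcal M$ and actions $\mathcal A$, of sizes $N$, $M$ and $A$, and a common reward $r:\Omega\times\mathcal M\times\mathcal A\to[0,1]$. Nature fixes $\omega_1,\dots,\omega_T$ in advance. In round $t$:

1. The sender observes $\omega_t$ and sends $m_t$.
2. The receiver privately draws a decoder and applies it to $m_t$, obtaining an action $a_t$.
3. Both earn $r(\omega_t,m_t,a_t)$.

The *Lewis*, or *reconstruction*, game has $\mathcal A=\Omega$ and $r=\mathbb 1\{a=\omega\}$. Allowing $r$ to depend on the message also covers assistance games.

An encoder $\sigma:\Omega\to\mathcal M$ and a decoder $\rho:\mathcal M\to\mathcal A$ have the *payoff vector* $u(\sigma,\rho)_\omega=r(\omega,\sigma(\omega),\rho(\sigma(\omega)))$. A best response $\mathrm{BR}(\rho)$ maximizes all coordinates at once, and we write $u(\rho)$ for the resulting vector. There are $K=A^M$ decoders. Put $r_t(\rho)=r(\omega_t,m_t,\rho(m_t))$.

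**Definition 2.1** (Communication regret). The expected communication regret is
$$R_T=\mathrm{OPT}-\mathbb E\sum_t r(\omega_t,m_t,a_t),\qquad \mathrm{OPT}=\max_\rho\sum_t u(\rho)_{\omega_t}.$$

**Definition 2.2** (Tracking profile). A *profile* is a concave nondecreasing function $g$ on $[0,\infty)$ with $g(0)=0$. A receiver *has profile $g$* if, for every fixed sequence $(\omega_t,m_t)_t$ and every decoder sequence $(\rho_t)_t$ with $k$ constant segments,
$$\sum_t r_t(\rho_t)-\mathbb E\sum_t r(\omega_t,m_t,a_t)\le g(k).$$

Formulas for profiles apply for $k\ge1$ and are extended linearly on $[0,1]$. A receiver with profile $g$ also has profile $\bar g=\min\{g,T\}$. Profiles are subadditive and satisfy
$$g(ak)\le a\,g(k)\quad(a\ge1),\qquad g(k)\le g(k_0)(1+k/k_0)\quad(k_0>0).\tag{1}$$

The sender knows the game, $T$ and $g$. It is *open-loop* if $m_t$ depends only on $\omega_1,\dots,\omega_t$ and its own coins. Conditioning on those coins gives
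$$R_T\le \mathrm{OPT}-\mathbb E\Big[\sum_t r_t(\rho_t)-\bar g(k)\Big]\tag{2}$$
for any random decoder sequence $(\rho_t)_t$, where $k$ is its number of segments. This *comparator* is used only in the analysis, so it may depend on future states.

### 2.1 Background on Online Learning

We use three known receivers.

**Exp3.S** [Auer et al., 2002, Theorem 8.1]. Run one copy per message, with bandit feedback, exploration rate $A\eta\le1$ and sharing parameter $1/T$. This receiver has profile
$$g(k)=M\big(k\ln(AT)+e\big)/\eta+(e-1)\eta AT.$$

**Parameter-free bandit tracking** [Zhang, 2026]. Against an oblivious adversary, a single $A$-armed bandit algorithm has expected regret $\tilde O(\sqrt{kAT})$ against $k$ segments, for every $k$. One copy per message has profile $\tilde O(M\sqrt{kAT})$. We use this only as an example.

**Strongly adaptive experts** [Jun et al., 2017]. With full information, there is an algorithm $\mathcal B$ over $K$ experts whose mixed strategies have regret at most $C_0\sqrt{|I|\ln(KT)}$ on every interval $I$, for every reward sequence. Here $C_0$ is absolute. By Cauchy–Schwarz, its regret against $k$ segments on any interval is at most $C_0\sqrt{kT\ln(KT)}$.

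## 3 Related Work

The closest work is that of Ananthakrishnan et al. [n.d.] and its sequel on assistance games [Ananthakrishnan et al., 2026]. The sequel obtains $(1-1/e)$-approximate regret in polynomial time, at rate $\tilde O(T^{3/4})$ with generic receivers and $\tilde O(T^{1/2})$ with a shared code. We study exact regret, and for general games we do not claim running time polynomial in $M$. Synchronization through an agreed code also appears in zero-delay coding [Weissman and Merhav, 2002, György and Neu, 2014].

Linear switching costs and switching budgets are well understood [Kalai and Vempala, 2005, Altschuler and Talwar, 2018]. Our algorithm for concave costs uses the randomized multilevel debiasing of Rhee and Glynn [2015]. It also uses a relative of the fact that regularized leaders have nonnegative regret [Gofer and Mansour, 2016]. Panigrahy and Popat [2015] relate large deviations of a sequence to its predictability. Dekel et al. [2014] use a different multiscale walk for a switching-cost lower bound.

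Bhaskara et al. [2023] show that receiving the better of two experts in each round gives horizon-independent regret. Our use of ambiguity is similar in spirit. Here, however, changing the choice is costly, and only pairs that share an encoder can be offered. Our classification by neighboring optima resembles that of partial monitoring [Bartók et al., 2014]. We also adapt online rounding from paging [Bansal et al., 2012] and the phase algorithm of Borodin et al. [1992].

## 4 Warmup: lagging and leading the leader

We start with a single learner. We show that trailing the regularized leader loses reward in proportion to the distance moved, and that anticipating it gains reward in the same proportion.

Fix integers $1\le h<n$. Let $\mathcal X=\{x\in[0,1]^n:\sum_i x_i=h\}$ and $H=h\ln(en/h)$. For rewards $d_t\in[0,1]^n$, let $z_t=\sum_{s\le t}d_s$ and $\mathrm{OPT}=\max_{x\in\mathcal X}\langle x,z_T\rangle$.

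Let $\psi(x)=\sum_i[x_i\ln x_i+(1-x_i)\ln(1-x_i)]$, shifted by a constant to vanish at the uniform point. Then $0\le\psi\le H$ on $\mathcal X$. For a temperature $\tau>0$ and a *width* $\varepsilon\ge0$, define
$$\mathrm{Step}_\varepsilon(z,x')=\arg\max_{x\in\mathcal X}\ \langle z,x\rangle/\tau-\psi(x)-\varepsilon\|x-x'\|_1 .$$
We use three paths, indexed by $t=0,\dots,T$:

- the *leader*, $p_t=\mathrm{Step}_0(z_t,\cdot)$;
- the *lagging path*, $x_0=p_0$ and $x_t=\mathrm{Step}_\varepsilon(z_t,x_{t-1})$;
- the *leading path*, $y_T=p_T$ and $y_t=\mathrm{Step}_\varepsilon(z_t,y_{t+1})$.

The first two are computable online. Write $L(x)=\sum_t\|x_t-x_{t-1}\|_1$.

The point $x=\mathrm{Step}_\varepsilon(z,x')$ lies in $(0,1)^n$ and satisfies, for a scalar $\theta$,
$$\operatorname{logit}x=z/\tau-\theta\mathbf 1-\varepsilon s,\qquad \|s\|_\infty\le1,\quad\langle s,x-x'\rangle=\|x-x'\|_1.\tag{3}$$
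Thus $\operatorname{logit}x_i$ is $\operatorname{logit}x'_i$ clipped to within $\varepsilon$ of $z_i/\tau-\theta$. Computing a step amounts to solving one monotone scalar equation for $\theta$.

Let $\operatorname{dist}(x,y)=\|\operatorname{logit}x-\operatorname{logit}y\|_\infty$. Points of $\mathcal X$ have equal sums, so their logit difference cannot be entirely positive or entirely negative. By (3), points on paths of widths $\varepsilon$ and $\varepsilon'$ therefore satisfy
$$\operatorname{dist}\le2(\varepsilon+\varepsilon')\ \text{at equal times},\qquad \operatorname{dist}\le2(\varepsilon+\varepsilon')+1/\tau\ \text{at consecutive times}.\tag{4}$$
We also use the elementary implication
$$|\operatorname{logit}a-\operatorname{logit}b|\le c\ \Longrightarrow\ |a-b|\le(e^c-1)\,b(1-b).\tag{5}$$

**Lemma 4.1.** *The following hold for every reward sequence.*

*(a) A lagging path of width $\varepsilon$ has $\sum_t\langle x_{t-1},d_t\rangle\le\mathrm{OPT}-\tau\varepsilon L(x)$.*

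*(b) A leading path of width $\varepsilon$ has $\sum_t\langle y_t,d_t\rangle\ge\mathrm{OPT}-\tau H+\tau\varepsilon L(y)$.*

*(c) If $\tau\ge1$, then $\sum_t\langle p_{t-1},d_t\rangle\ge\mathrm{OPT}-\tau H-hT/\tau$.*

*(d) Let $0<\varepsilon\le1/30$ and $\tau\ge1/\varepsilon$. If $x$ lags with width $2\varepsilon$ and $y$ leads with width $\varepsilon$, then $L(x)\le8L(y)+3H$.*

*Proof.* (a) Comparing $x_t$ with the candidate $x_{t-1}$ gives
$$\langle x_t-x_{t-1},z_t\rangle\ge\tau(\psi(x_t)-\psi(x_{t-1}))+\tau\varepsilon\|x_t-x_{t-1}\|_1.$$
Substitute this into $\sum_t\langle x_{t-1},d_t\rangle=\langle x_T,z_T\rangle-\sum_t\langle x_t-x_{t-1},z_t\rangle$, and use $\psi(x_0)=0$.

(b) Comparing $y_{t-1}$ with the candidate $y_t$ in the same way gives
$$\sum_t\langle y_t,d_t\rangle=\langle y_T,z_T\rangle+\sum_t\langle y_{t-1}-y_t,z_{t-1}\rangle\ge\langle p_T,z_T\rangle-\tau\psi(p_T)+\tau\varepsilon L(y).$$
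The first two terms on the right total at least $\mathrm{OPT}-\tau H$.

(c) Apply (b) with width zero. By (4) and (5), $\langle p_t-p_{t-1},d_t\rangle\le\frac12\|p_t-p_{t-1}\|_1\le h/\tau$.

(d) Let $D$ be the Bregman divergence of $\psi$. Convexity and (3) give
$$D(x_t\|y_t)-D(x_{t-1}\|y_t)\le\langle\operatorname{logit}x_t-\operatorname{logit}y_t,\,x_t-x_{t-1}\rangle\le-\varepsilon\|x_t-x_{t-1}\|_1.$$
By (4), both $y_{t-1}$ and $y_t$ are within distance $7\varepsilon$ of $x_{t-1}$. In this range, (5) bounds the derivative $\partial_{y_i}D(x\|y)=(y_i-x_i)/(y_i(1-y_i))$ in absolute value by $e^{7\varepsilon}-1\le8\varepsilon$. Hence
$$D(x_{t-1}\|y_t)-D(x_{t-1}\|y_{t-1})\le8\varepsilon\|y_t-y_{t-1}\|_1.$$
Similarly, $D(x_0\|y_0)\le8\varepsilon\|x_0-y_0\|_1\le64\varepsilon^2h\le3\varepsilon H$. Sum the two displays over $t$ and use $D\ge0$. □

## 5 Main Results

### 5.1 Switches Can Pay for Themselves

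By Lemma 4.1(a), a lagging path that moves a lot does badly. Our algorithm bets against lagging paths at every scale, and so earns a surplus whenever they move.

**Theorem 5.1** (Experts with concave switching costs). *Consider $n\ge2$ experts with oblivious rewards in $[0,1]$. Let $H=\ln(en)$, and let $g$ be a profile with $0<G:=\sum_{j\ge0}2^{-j}g(4^jH)<\infty$. There is an online algorithm whose number of segments $k$ satisfies*
$$\mathbb E[\mathrm{regret}+g(k)]\le361\,G+4\sqrt{TH}.$$

*Proof.* If $T<H$, playing a fixed expert suffices. Otherwise, use Section 4 with $h=1$ and $\tau=180G/H+\sqrt{T/H}\ge1$. Let $x^j$ be the lagging path of width $\varepsilon_j=2^{-j}/30$, and write $L_j=L(x^j)$. Set
$$c_j=2^{-j}g(4^jH)/G,\qquad a_j=1+\sum_{i\le j}c_i\in[1,2],\qquad \kappa_j=\frac{g(4^jH)}{4^jH}.$$

**Algorithm.** At the start, draw one level $j\ge0$ with probability $2^{-j-1}$. In round $t$, play an expert with law $q^j_{t-1}$, where
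$$q^j_t=x^0_t+2^{j+1}a_j\,(x_t^{j+1}-x_t^j).$$
Couple consecutive rounds maximally, so that the switching probability equals the total variation distance.

These vectors are distributions. They sum to one, and (4) and (5) give, coordinatewise,
$$2^{j+1}a_j|x^{j+1}_t-x^j_t|\le2^{j+2}(e^{3\varepsilon_j}-1)e^{4/30}x^0_t\le x^0_t.$$

**Reward.** Since $x_t^j\to p_t$ as $j\to\infty$ and $\sum_jc_j=1$, telescoping gives
$$\sum_j2^{-j-1}q_t^j=2p_t-\sum_jc_jx_t^j.$$
By Lemma 4.1(a) and (c),
$$\mathbb E[\mathrm{regret}]\le2\tau H+2T/\tau-\tau\sum_jc_j\varepsilon_jL_j\le360G+4\sqrt{TH}-6\sum_j\kappa_jL_j.$$
The last sum is finite because $L_j\le2T$.

**Switches.** Given the level $j$, we have $\mathbb E k\le1+L_0/2+2^{j+1}(L_j+L_{j+1})$. By (1), $g(k)\le g(4^jH)+\kappa_jk$. Moreover, $\kappa_{j+1}\le\kappa_j\le4\kappa_{j+1}$ and $\kappa_j\le g(4^jH)$. Averaging over levels gives
$$\mathbb E g(k)\le G+\tfrac12\kappa_0L_0+\sum_j\kappa_j(L_j+L_{j+1})\le G+6\sum_j\kappa_jL_j.$$
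The movement terms cancel when the two bounds are added. □

**Corollary 5.2.** *In every game, with $H=1+M\ln A$, there is an open-loop sender such that every receiver with profile $g$ yields*
$$R_T\le361\sum_{j\ge0}2^{-j}\bar g(4^jH)+4\sqrt{TH}.$$
*If $g(k)=\Lambda\sqrt k$ with $\Lambda\ge\sqrt T$, this is $O(\Lambda\sqrt H\log T)$.*

*Proof.* Run Theorem 5.1 on the $K$ decoders, with cost $\bar g$ and rewards $d_t(\rho)=u(\rho)_{\omega_t}$. When it selects $\rho_t$, encode with $\mathrm{BR}(\rho_t)$. Then apply (2). For the last claim, the $j$th summand equals $\min\{\Lambda\sqrt H,2^{-j}T\}$. □

With the parameter-free bandit receiver of Section 2.1, every game therefore has communication regret $\tilde O(M^{3/2}\sqrt{AT})$, with no synchronization.

### 5.2 Better bounds through ambiguous messages

For the profile of Exp3.S, Corollary 5.2 gives only $\tilde O(T^{2/3})$. To improve on this, we use Lemma 4.1(b). The sender cannot follow a leading path, but the comparator can, provided that the encoder leaves it enough freedom.

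**Lemma 5.3.** *Represent a game as in Section 4, with $d_t$ determined by $\omega_t$ and with the same $\mathrm{OPT}$. Fix $0<\varepsilon\le1/30$, and let $x$ lag with width $2\varepsilon$ and $y$ lead with width $\varepsilon$. Suppose there is a constant $C$ such that, for every $\tau\ge1/\varepsilon$, some open-loop sender admits on every state sequence a comparator with*
$$\mathbb E\sum_tr_t(\rho_t)\ge\sum_t\langle y_t,d_t\rangle-1,\qquad\mathbb Ek\le C\,(1+L(x)+L(y)).$$
*Then, for a suitable $\tau$, every receiver with profile $g$ yields $R_T=O(\bar g(H)+H)$. The implied constant depends only on $C$ and $\varepsilon$.*

*Proof.* Lemma 4.1(d) gives $\mathbb Ek\le C(4H+9L(y))$. By (1),
$$\mathbb E\bar g(k)\le(1+4C)\bar g(H)+9C\bar g(H)L(y)/H.$$
Take $\tau=(1+9C\bar g(H)/H)/\varepsilon$. The surplus $\tau\varepsilon L(y)$ in Lemma 4.1(b) covers the last term. So (2) gives $R_T\le\tau H+1+(1+4C)\bar g(H)$. □

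Our comparators resolve each two-way ambiguity by comparing a probability with a single uniform variable $U$, which is independent of the sender. Suppose an ambiguity is present with probabilities at most $q,q'$ in two consecutive rounds, and is resolved using thresholds $\alpha,\alpha'$. The probability that it is present in both rounds and resolved differently is at most
$$q|\alpha-\alpha'|\le|q\alpha-q'\alpha'|+|q-q'|.\tag{6}$$

**Theorem 5.4.** *In the reconstruction game with $M<N$, let $H=M\ln(eN/M)$. There is an open-loop sender such that every receiver with profile $g$ yields $R_T=O(\bar g(H)+H)$, with an absolute constant. In each round, the sender solves one monotone scalar equation and performs $\mathrm{poly}(N,T)$ further operations.*

*Proof sketch.* Give state $i$ the uncertainty $\nu_i=x_i(1-x_i)$. The sender lets states $i$ and $j$ share a message with probability $\nu_i\nu_j/\sum_l\nu_l$. By biasing the interpretation of these messages, the comparator moves the success probabilities from $x_t$ to $y_t$. Appendix A.1 gives the full proof, including a stable way to sample the encoders. □

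**Corollary 5.5.** *In the reconstruction game, this sender and a suitably tuned Exp3.S receiver achieve*
$$R_T=O\Big(M\sqrt{NT\ln(NT)\ln(eN/M)}\Big).$$

*Proof.* Take $\eta=\sqrt{MH\ln(NT)/(NT)}$. If $N\eta>1$, the claimed bound is already at least of order $T$. □

This also improves on the $\tilde O(T^{1/2}N^{3/2}M)$ bound that Ananthakrishnan et al. [n.d.] obtain with a specially designed receiver and no initial setup.

## 6 General Utilities

Ambiguity helps only if competing languages can share an encoder. For a full-support prior $\pi$ on $\Omega$, let $\mathrm{Opt}(\pi)$ be the set of payoff vectors $u(\sigma,\rho)$ that maximize $\langle\pi,\cdot\rangle$.

**Definition 6.1** (Bridged games). The prior $\pi$ is a *transition* if the convex hull of $\mathrm{Opt}(\pi)$ is a segment of positive length. A *bridge* at $\pi$ consists of an encoder $\sigma$ and decoders $\rho,\rho'$ such that $u(\sigma,\rho)$ and $u(\sigma,\rho')$ are distinct elements of $\mathrm{Opt}(\pi)$. A game is *bridged* if every transition has a bridge. It is *trivial* if $\max_m\min_ar(\omega,m,a)=\max_{m,a}r(\omega,m,a)$ for every $\omega$.

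A trivial game has no transitions, since all the vectors $u(\rho)$ coincide.

The reconstruction game is bridged. If $M\ge N$, it has no transitions. Otherwise its optimal vectors are indicators of $M$-sets. Two such sets $S,S'$ share the encoder that separates the states of $S\cap S'$ and pairs each state of $S\setminus S'$ with one of $S'\setminus S$.

In contrast, quantize $\{0,2,4\}$ using two messages, actions $\{0,\dots,4\}$ and reward $1-(\omega-a)^2/16$. At the uniform prior, the optimal squared errors are $(0,1,1)$ and $(1,1,0)$. These require different partitions of the states, so this game is unbridged.

Let $R^*(g)$ be the infimum over senders of the largest $R_T$ over state sequences and receivers with profile $g$. Both agents may observe everything that happened in earlier rounds. Define
$$\mathcal I(g)=\sum_{j\ge0}2^{-j}\bar g(4^j).$$
Call $g$ *admissible* if $g(k)\ge C_*\sqrt{kT\ln(KT)}$ for all $k\ge1$, where $C_*=2C_0+6$. This ensures that receivers with profile $g$ exist.

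**Theorem 6.2** (Classification). *For every game, every $T\ge4$ and every admissible profile $g$,*
$$R^*(g)=\begin{cases}0&\text{if the game is trivial},\\ \Theta(\bar g(1))&\text{if it is nontrivial and bridged},\\ \Theta(\mathcal I(g))&\text{if it is unbridged}.\end{cases}$$
*The constants depend only on the game. Open-loop senders attain the upper bounds.*

*Proof.* In a trivial game, the sender alone secures the maximum reward in each round.

In a nontrivial game, choose a state $\omega$ that violates triviality, and let nature repeat it. Consider the receiver that answers each message with its worst action at $\omega$ for $\lfloor\bar g(1)/2\rfloor$ rounds, and then follows $\mathcal B$. It has profile $g$. Hence $R^*(g)=\Omega(\bar g(1))$.

Proposition 6.3 below gives the matching upper bound for bridged games. Corollary 5.2 gives $R^*(g)=O(\mathcal I(g))$ for all games, by (1) and $\mathcal I(g)\ge\sqrt T$.

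For unbridged games, Theorem 6.5 below gives $R^*(g)\ge c\,\mathcal I(g)-g(1)/2-2$. If $g(1)<T$, combining this with $R^*(g)=\Omega(\bar g(1))$ gives $R^*(g)=\Omega(\mathcal I(g))$. If $g(1)\ge T$, then $\mathcal I(g)=2\bar g(1)$ and the same conclusion holds. □

Table 1 follows because $\mathcal I(\lambda k+\beta)=\Theta(\beta+\sqrt{\lambda T})$ for $\lambda,\beta\le T$, and $\mathcal I(\Lambda\sqrt k)=\Theta(\Lambda\log(2T/\Lambda))$ for $\Lambda\le T$.

### 6.1 Bridges Are Sufficient

**Proposition 6.3.** *In a bridged game, there is an open-loop sender such that every receiver with profile $g$ yields $R_T=O(\bar g(1)+1)$.*

*Proof sketch.* Transitions correspond to the bounded edges of a polyhedron of payoff vectors. The sender places some probability on a bridge for each edge. The comparator uses these bridges to carry a flow from $x_t$ to $y_t$. See Appendix A.2. □

### 6.2 The Hardness of Unbridged Games

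Fix a transition $\pi$ without a bridge, and let $[v,w]$ be its segment. Call a pair $(\sigma,\rho)$ *good* if $u(\sigma,\rho)\in\mathrm{Opt}(\pi)$, and *bad* otherwise. A good pair has
$$u(\sigma,\rho)=v+\xi\,(w-v)\qquad\text{for some }\xi\in[0,1].$$
The encoder determines $\xi$ because there is no bridge. The decoder also determines $\xi$, because full support forces $u(\sigma,\rho)=u(\rho)$. Write $\xi(\sigma)$ and $\xi(\rho)$ for these values, setting them to zero for policies that belong to no good pair. Thus $\xi(\sigma)\ne\xi(\rho)$ implies that the pair is bad.

Since $\langle\pi,w-v\rangle=0$ and $w\ne v$, the vector $w-v$ is not constant. Choose $\Delta$ with coordinate sum zero and $\langle\Delta,w-v\rangle=1$. Nature will draw biases $b_t\in[-1,1]$ and then draw the states independently from
$$\pi_t=\pi+\delta b_t\Delta.$$
Let $\gamma>0$ be such that every bad pair is suboptimal at $\pi$ by at least $2\gamma$. For all sufficiently small $\delta>0$, each $\pi_t$ is a distribution and
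$$\langle\pi_t,u(\sigma,\rho)-v\rangle\le\delta b_t\,\xi(\sigma)-\gamma\,\mathbb 1\{(\sigma,\rho)\text{ is bad}\}.\tag{7}$$
Choosing the better of $v$ and $w$ given the biases shows that
$$\mathbb E\,\mathrm{OPT}\ge\mathbb E\sum_t\langle\pi_t,v\rangle+\delta\,\mathbb E\Big(\sum_tb_t\Big)_+.\tag{8}$$
The states are drawn obliviously, so an average lower bound implies a lower bound for some fixed sequence.

We first show that the distinction between the two kinds of games is visible for standard algorithms. Call a receiver *$\epsilon$-slow* if its distribution over decoders moves by at most $\epsilon$ in total variation per round.

**Proposition 6.4.** *In an unbridged game, for every $\epsilon$-slow receiver and every sender, some state sequence has $R_T=\Omega(\min\{T,\sqrt{T/\epsilon}\})$.*

*Proof.* Use blocks of length $\ell=\min\{T,\lceil1/(4\epsilon)\rceil\}$. On each full block, let $b_t$ equal one independent fair sign. Set $b_t=0$ in any remaining rounds. Take $\delta\le\gamma/8$.

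Let $\zeta$ be the most likely value of $\xi(\rho)$ at the start of a block. Every other value has probability at most $3/4$ throughout the block. So if the sender's encoder $\sigma_t$ has $\xi(\sigma_t)\ne\zeta$, the pair is bad with probability at least $1/4$.

In either case, the conditional expectation of the right side of (7) is at most $\delta b_t\zeta$. This has mean zero. By (8), the average regret is at least $\delta\,\mathbb E(\sum_tb_t)_+=\Omega(\sqrt{\ell T})$. □

Exp3.S is $(2\eta+3/T)$-slow. Indeed, only one copy is updated in a round. An action played with probability $q$ has its weight multiplied by at most $1+2\eta/q$, and sharing adds an $e/T$ fraction of the total weight. At $\eta=T^{-1/2}$, the same unmodified bandit receiver thus permits regret $\tilde O(T^{1/2})$ in every bridged game and forces $\Omega(T^{3/4})$ in every unbridged game.

**Theorem 6.5.** *For every unbridged game there is $c>0$ such that $R^*(g)\ge c\,\mathcal I(g)-g(1)/2-2$ for all $T\ge4$ and all admissible $g$.*

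*Proof sketch.* We construct a receiver that earns little more than its guarantee requires. Nature superimposes trends at all scales, each too short to repay the cost of following it. Together the trends give the best fixed language an advantage of order $\mathcal I(g)$. See Appendix A.3. □

## 7 Discussion and Concluding Remarks

A tracking guarantee and one geometric property of the task determine the optimal rate at which communication emerges. Our senders never observe the receiver, so a single broadcast meets the bounds for every member of a population with profile $g$. This addresses the population setting proposed by Ananthakrishnan et al. [n.d.]. The role of bridges also recalls the observation that words change meaning through a period of polysemy [Traugott and Dasher, 2002].

Several limitations remain. All our bounds are in expectation, and the sender in Theorem 5.1 has a heavy-tailed number of switches. The sender must know an upper bound on the receiver's profile. The constants in Theorem 6.2 depend on the game. Finally, the receiver in Theorem 6.5 observes past states and deliberately uses up its guarantee, although Proposition 6.4 needs neither feature. It would be interesting to know whether one sender can be near-optimal for all profiles at once.

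## References

J. Altschuler and K. Talwar. Online learning over a finite action set with limited switching. *COLT*, 2018.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Algorithms for emergent communication. Manuscript, n.d.

N. Ananthakrishnan, M. Bedaywi, M. I. Jordan, S. Russell, and N. Haghtalab. Provably optimal learning algorithms for assistance games. arXiv:2607.08012, 2026.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

N. Bansal, N. Buchbinder, and J. Naor. A primal-dual randomized algorithm for weighted paging. *Journal of the ACM*, 2012.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

A. Bhaskara, S. Gollapudi, S. Im, K. Kollias, and K. Munagala. Online learning and bandits with queried hints. *ITCS*, 2023.

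A. Borodin, N. Linial, and M. Saks. An optimal on-line algorithm for metrical task system. *Journal of the ACM*, 1992.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

E. Gofer and Y. Mansour. Lower bounds on individual sequence regret. *Machine Learning*, 2016.

A. György and G. Neu. Near-optimal rates for limited-delay universal lossy source coding. *IEEE Transactions on Information Theory*, 2014.

K.-S. Jun, F. Orabona, S. Wright, and R. Willett. Improved strongly adaptive online learning using coin betting. *AISTATS*, 2017.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

R. Panigrahy and P. Popat. Fractal structures in adversarial prediction. *ITCS*, 2015.

C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

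E. Traugott and R. Dasher. *Regularity in Semantic Change*. Cambridge University Press, 2002.

T. Weissman and N. Merhav. On limited-delay lossy coding and filtering of individual sequences. *IEEE Transactions on Information Theory*, 2002.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

## A Full proofs of results

### A.1 Proof of Theorem 5.4

We verify Lemma 5.3 with $n=N$, $h=M$, $\varepsilon=1/30$, and $d_t$ the indicator vector of $\omega_t$. We suppress the time index and use primes for the previous round.

**Weights.** An *item* is a singleton or a pair of states. A *lexicon* is a collection of at most $M$ disjoint items. Put $\nu_i=x_i(1-x_i)$ and $V=\sum_i\nu_i$. Define
$$\mu_{\{i,j\}}=\nu_i\nu_j/V,\qquad \ell_i=\sum_{j\ne i}\mu_{\{i,j\}},\qquad \mu_{\{i\}}=x_i-\ell_i/2.$$
We have $\ell_i\le\nu_i\le1/4$. Hence the weights are nonnegative and sum to $M$, and the items containing $i$ have total weight $x_i+\ell_i/2\le1$.

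For any vectors $a,a'$ with $\|a'\|_1\le V'$,
$$\sum_{i,j}\Big|\frac{a_i\nu_j}V-\frac{a'_i\nu'_j}{V'}\Big|\le\|a-a'\|_1+V'\Big\|\frac\nu V-\frac{\nu'}{V'}\Big\|_1\le\|a-a'\|_1+2\|\nu-\nu'\|_1.\tag{9}$$
Since $\|\nu-\nu'\|_1\le\|x-x'\|_1$, taking $a=\nu$ gives $\|\mu-\mu'\|_1=O(\|x-x'\|_1)$.

**Maintaining lexicons.** The sender maintains $Q=N^2T$ lexicons, with each item $e$ appearing in exactly $\lfloor Q\mu_e\rfloor$ of them. It starts from empty lexicons and restores these counts in each round as follows.

1. Delete surplus copies of items.
2. Insert each missing pair $\{i,j\}$ into a collection with no pair meeting $i$ or $j$. At most $Q/2$ collections are excluded. Evict the singletons $\{i\}$ and $\{j\}$ if they are present.
3. Insert each missing singleton, including evicted ones, into a collection that does not cover its state. One exists because $x_i+\ell_i/2\le1$.
4. While some collection has more than $M$ items, take another with fewer than $M$. One exists because there are at most $QM$ items in total. Treat singletons as pendant edges, so that both collections are matchings. Their symmetric difference has a path component with one more edge from the larger matching. Exchange the edges of this component.

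Each exchange preserves disjointness and item counts, and reduces the total excess over $M$ by one. The initial excess is at most the number of insertions. Therefore $O(Q\|\mu-\mu'\|_1+N^2)$ lexicons are altered in a round.

**Sender.** At the start, choose one of the $Q$ positions uniformly, and follow the lexicon in that position. Label its items with distinct messages, relabeling only when it is altered. Send the label of the item containing $\omega_t$, or a fixed message if there is none. After the first round, the lexicon is altered with probability $O(\|x-x'\|_1+1/T)$.

**Comparator.** Let $\varphi_i=(y_i-x_i)/\nu_i$. By (4) and (5), $|\varphi_i|\le e^{1/5}-1<1/4$. Also $\sum_i\nu_i\varphi_i=0$.

Decode the label of a singleton to its state. For $i<j$, decode the label of $\{i,j\}$ to $i$ if $U\le\frac12+\varphi_i-\varphi_j$, and to $j$ otherwise. Decode unused messages to a fixed state. Up to a rounding loss of $N/Q$, state $i$ is recovered with probability
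$$\mu_{\{i\}}+\sum_{j\ne i}\mu_{\{i,j\}}\big(\tfrac12+\varphi_i-\varphi_j\big)=x_i+\nu_i\varphi_i=y_i.$$
The total rounding loss is at most $TN/Q\le1$.

The decoder changes only if the lexicon is altered or the interpretation of one of its pairs changes. We have
$$\mu_{\{i,j\}}(\varphi_i-\varphi_j)=\big((y_i-x_i)\nu_j-(y_j-x_j)\nu_i\big)/V.$$
So (6), together with (9) for $a=y-x$, bounds the probability of a change of interpretation by $O(\|x-x'\|_1+\|y-y'\|_1)$. Hence $\mathbb Ek=O(1+L(x)+L(y))$ with an absolute constant, and Lemma 5.3 applies. □

### A.2 Proof of Proposition 6.3

Let $P=\operatorname{conv}\{u(\sigma,\rho)\}-\mathbb R_+^\Omega$. Consider the graph formed by its $n$ vertices and its bounded edges. Each vertex is a payoff vector, and $\mathrm{OPT}$ is attained at a vertex. If $n=1$, a fixed encoder gives regret at most $\bar g(1)$. Otherwise, we verify Lemma 5.3 with $h=1$, $d_t(v)=v_{\omega_t}$, and a small game-dependent $\varepsilon$.

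**Geometry.** A vector exposing a bounded edge of $P$ must be strictly positive. So every such edge is the segment of a transition and has a bridge. Orient each edge $e$, say from $v$ to $w$, and write its bridge as
$$u(\sigma_e,\rho_e^\pm)=v+(\alpha_e\pm\beta_e)(w-v),\qquad 0<\alpha_e<1,\quad\beta_e>0.$$

For every $c\in\mathbb R_+^\Omega$, any two vertices $v,w$ are joined by a simple path on which $\langle c,\cdot\rangle\ge\min\{\langle c,v\rangle,\langle c,w\rangle\}$. To see this, first let $c$ be generic and strictly positive. Improving edges are then bounded, and following them leads from both vertices to the unique maximizer. The general case follows by taking limits, since there are finitely many simple paths.

Apply this fact with $c$ equal to the vector of state counts at time $t$. For a simple path $\Gamma$, let $b_\Gamma=\min_{v'\in\Gamma}x_{v'}$. Let $B_{vw}$ be the sum of $b_\Gamma$ over all simple paths from $v$ to $w$. The coordinates of $p_t$ increase with cumulative reward, and $\operatorname{dist}(x_t,p_t)\le4\varepsilon$. Therefore
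$$B_{vw}\ge e^{-8\varepsilon}\min\{x_v,x_w\}\ge\tfrac12\min\{x_v,x_w\}.$$

**Sender.** The sender chooses a *mode*, which is an edge or a vertex. Edge $e=(v,w)$ has probability $q_e=\min\{x_v,x_w\}/n$ and uses the encoder $\sigma_e$. Vertex $v$ has probability
$$x_v-\sum_{e=(v,\cdot)}(1-\alpha_e)q_e-\sum_{e=(\cdot,v)}\alpha_eq_e\ \ge0,$$
and uses the encoder of a fixed pair with payoff vector $v$. These probabilities sum to one and are Lipschitz in $x$. Couple consecutive modes maximally, so that the expected number of mode changes is $O(L(x))$.

**A flow from $x$ to $y$.** For $v\ne w$, put $F_{vw}=(x_vy_w-x_wy_v)_+$. Send $F_{vw}b_\Gamma/B_{vw}$ along each simple path $\Gamma$ from $v$ to $w$. Let $f_e$ be the resulting signed flow on edge $e$. The net inflow at $w$ is $\sum_v(x_vy_w-x_wy_v)=y_w-x_w$.

By (4) and (5), $|y_v-x_v|\le8\varepsilon x_v$. So $F_{vw}\le16\varepsilon x_vx_w\le32\varepsilon B_{vw}$. Each path through $e$ therefore carries at most $32\varepsilon nq_e$. A sufficiently small $\varepsilon$, depending only on the game, ensures that $|f_e|\le\beta_eq_e$ for all $e$.

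The flow is also stable. With primes denoting the previous round,
$$\frac{Fb}B-\frac{F'b'}{B'}=\frac bB(F-F')+\frac{F'}{B'}(b-b')+\frac{F'}{B'}\,\frac bB\,(B'-B).$$
All the ratios on the right are bounded, so $|f_e-f'_e|=O(\|x-x'\|_1+\|y-y'\|_1)$.

**Comparator.** In a vertex mode, use the associated decoder. In edge mode $e$, use $\rho_e^+$ if $U\le\frac12+f_e/(2\beta_eq_e)$, and $\rho_e^-$ otherwise. The expected payoff vector is
$$\sum_vx_v\,v+\sum_{e=(v,w)}f_e\,(w-v)=\sum_vy_v\,v.$$
By (6) and the stability of $q_e$ and $f_e$, we have $\mathbb Ek=O(1+L(x)+L(y))$. Lemma 5.3 and $\bar g(H)\le H\bar g(1)$ finish the proof. □

### A.3 Proof of Theorem 6.5

We first construct nature's biases.

**Lemma A.1.** *Let $T\ge4$ and $g(1)\ge\sqrt T$. There is a random sequence $b_1,\dots,b_T\in[-1,1]$ with two properties.*

*(i) $\mathbb E(\sum_tb_t)_+\ge\mathcal I(g)/240$.*

*(ii) Suppose each $\zeta_t\in[0,1]$ depends only on $b_1,\dots,b_{t-1}$ and independent randomness. If $S$ is the number of segments of $\zeta$, then $\mathbb E\sum_tb_t\zeta_t\le\mathbb Eg(S)$.*

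*Proof.* Choose $J\ge0$ with $T/16<4^J\le T/4$. Let $\hat g$ interpolate $\bar g/4$ linearly at $0,1,4,\dots,4^J$, and be constant afterwards. By concavity, there are $\lambda_j\ge0$ with
$$\hat g(k)=\sum_{j=0}^J\lambda_j\min\{k,4^j\}\le\bar g(k)/4.$$
Put $Z=\sum_j\lambda_j2^j$. Since $\sum_i2^{-i}\min\{4^i,4^j\}\le3\cdot2^j$, the terms of $\mathcal I(g)$ with index at most $J$ total at most $12Z$. The remaining terms total at most $T2^{-J}\le4\sqrt T\le4\bar g(1)\le48Z$. Hence $\mathcal I(g)\le60Z$.

Run a simple random walk from zero until it reaches $\pm2^J$. Say that it completes a *$j$-move* whenever it reaches a multiple of $2^{J-j}$ other than the last such multiple it visited. The $j$-moves form a simple random walk stopped at $\pm2^j$. Their expected number is $4^j$. After any one of them, the expected number remaining is at most $4^j$.

For each step of the walk, let $\chi$ be its sign, and let $\Lambda$ be the sum of $\lambda_j$ over the moves it completes. Append $\lfloor\Lambda\rfloor+1$ rounds, each with bias $\chi\Lambda/(\lfloor\Lambda\rfloor+1)$. Truncate the resulting sequence at $T$, or pad it with zeros.

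(i) The expected untruncated length is at most $4^J+\sum_j\lambda_j4^j\le T/2$. With probability at least $1/2$, no truncation occurs, and then $\sum_tb_t=\pm Z$ with a symmetric sign. So $\mathbb E(\sum_tb_t)_+\ge Z/4$.

(ii) Work with the untruncated sequence, setting $\zeta_0=0$ and $\zeta_t=0$ for $t>T$. The extended sequence changes at most $S+1\le2S$ times.

Fix $j$. Divide the rounds into *periods*, one for the steps of each $j$-move. In a period, level $j$ contributes to $\sum_tb_t\zeta_t$ the product of $\lambda_j$, the sign of the move, and an average of values of $\zeta$ from that period.

Replace this average by the value of $\zeta$ just before the period. The sign of the move is fair given the past, and the number of periods has finite mean, so the modified contributions have total expectation zero. The replacement costs at most $\lambda_j$. It costs nothing unless $\zeta_t\ne\zeta_{t-1}$ for some $t$ in the period. Let $Y\le2S$ count the periods with such a change. Level $j$ then contributes at most $\lambda_j\mathbb EY$ in expectation.

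The end of the $4^j$th period with a change is a stopping time, and at most $4^j$ periods remain after it in expectation. Therefore
$$\mathbb EY\le\mathbb E\min\{Y,4^j\}+4^j\,\mathbb P(Y\ge4^j)\le4\,\mathbb E\min\{S,4^j\}.$$
Summing over $j$ gives $\mathbb E\sum_tb_t\zeta_t\le4\,\mathbb E\hat g(S)\le\mathbb Eg(S)$. □

*Proof of Theorem 6.5.* Nature uses these biases and the distributions $\pi_t$ of Section 6.2. Let $\sigma_t$ be the encoder that the sender's history and coins determine for round $t$, before $\omega_t$ is drawn.

**The receiver.** Set $\Phi_0=0$ and
$$\Phi_t=\max_{\rho_1,\dots,\rho_t}\Big[\sum_{s\le t}r_s(\rho_s)-g(k)/2\Big],$$
where $k$ counts the segments of the sequence. Let $W_t$ be the cumulative reward of the receiver's mixed strategies on the realized states and messages, with $W_0=0$. The receiver runs $\mathcal B$ in the background. In round $t$, it *idles* with a fixed decoder $\rho^\circ$ if $W_{t-1}>\Phi_{t-1}$, and otherwise follows $\mathcal B$.

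This receiver has profile $g$. Fix a comparator with $k$ segments, and consider the last idle round, if there is one. Before that round, the regret is at most $g(k)/2$, by the idling condition. That round adds at most one. The rounds in which it then follows $\mathcal B$ add at most $C_0\sqrt{kT\ln(KT)}$. By admissibility, the total is at most $g(k)$.

Now let $s$ be the last non-idle round, which exists because round one is not idle. Then $W_T\le\Phi_{s-1}+1+\sum_{t>s}r_t(\rho^\circ)$. Extending the maximizer in $\Phi_{s-1}$ by $\rho^\circ$ adds at most one segment. By subadditivity,
$$W_T\le\Phi_T+g(1)/2+1.\tag{10}$$

**Removing the noise.** For each $\rho$, the quantities $r_t(\rho)-\langle\pi_t,u(\sigma_t,\rho)\rangle$ are martingale differences. Apply Azuma–Hoeffding and a union bound. With probability at least $1-1/T$, their sum over every interval $I$ is at most $\sqrt{2|I|\ln(KT)}$, for every $\rho$. On this event, their sum along any $k$-segment sequence is at most $\sqrt{2kT\ln(KT)}\le g(k)/4$. It is always at most $T$.

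Let $(\rho_t)$ attain $\Phi_T$. Let it have $k$ segments, and let $B$ count the rounds in which $(\sigma_t,\rho_t)$ is bad. By (7),
$$\mathbb E\Phi_T\le1+\mathbb E\Big[\sum_t\langle\pi_t,v\rangle+\delta\sum_tb_t\xi(\sigma_t)-\gamma B-g(k)/4\Big].\tag{11}$$

**Smoothing the sender.** We approximate $\xi(\sigma_t)$ online by a sequence $\zeta_t$ with few segments. Let $\Xi$ be the finite set of values of $\xi$, and let $D=|\Xi|$. Define the nonincreasing thresholds $\theta_i=\lfloor g(i)-g(i-1)\rfloor+1$.

Proceed in phases. In phase $i$, count for each value in $\Xi$ the earlier rounds of the phase in which it differed from $\xi(\sigma_t)$. Let $\zeta_t$ be the smallest value whose count is below $\theta_i$. When no such value remains, begin the next phase. Phase $i$ contains at most $D$ segments of $\zeta$, and at most $D\theta_i$ rounds with $\zeta_t\ne\xi(\sigma_t)$.

Suppose $n$ phases are used. A completed phase $i$ on which $\rho_t$ is constant contains at least $\theta_i$ rounds with $\xi(\rho_t)\ne\xi(\sigma_t)$, and all of these rounds are bad. There are at most $k$ other phases. Since the thresholds are nonincreasing and $k\le g(k)$,
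$$g(n)\le\sum_{i\le n}\theta_i\le B+\sum_{i\le k}\theta_i\le B+2g(k).$$
The sequence $\zeta$ has $S\le Dn$ segments. So both $g(S)$ and the number of rounds with $\zeta_t\ne\xi(\sigma_t)$ are at most $D(B+2g(k))$. For $\delta\le\min\{\gamma/(2D),1/(16D)\}$, it follows that
$$\delta\sum_tb_t\xi(\sigma_t)-\gamma B-g(k)/4\le\delta\Big(\sum_tb_t\zeta_t-g(S)\Big).$$

**Conclusion.** The value $\zeta_t$ depends only on earlier rounds, so by Lemma A.1(ii) the right side has nonpositive expectation. Equations (10) and (11) now bound the expected reward:
$$\mathbb EW_T\le\mathbb E\sum_t\langle\pi_t,v\rangle+g(1)/2+2.$$
Combining this with (8) and Lemma A.1(i), the average regret is at least $\delta\,\mathcal I(g)/240-g(1)/2-2$. The constant $\delta$ depends only on the game. □
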